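# Causal Interpretability Without Invertibility: Identifying the Counterfactuals of a Black Box from Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of predictive models is causally interpretable when observational data determine its counterfactual predictions. Hwang, Pan and Bareinboim showed that, with unrestricted mechanisms, such a predictor must discard the image and every descendant of the intervened concept. The usual way around such impossibility results is to assume that the observation determines the exogenous noise. We remove this assumption.

Suppose that an unknown smooth mechanism generates $k$ observed coordinates from $m$ continuous concepts, finitely many discrete concepts and a $d$-dimensional noise. The noise may also confound the concepts in an unknown smooth way. If $d<m+k$, we prove that for a generic mechanism and a typical noise density of finite smoothness, the observational distribution determines the mechanism, the confounding and the noise law, up to relabeling the noise. For $k=1$ we require analytic mechanisms. Counterfactual distributions are thus identified even when the noise cannot be recovered. In this class every predictor is causally interpretable, at no cost in accuracy.

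## 1 Introduction

A person who receives a decision from a learned model may ask what the decision would have been under different circumstances. Concept-based models [3] offer an answer by letting the user edit a human-readable feature. An edit is not an intervention, however. Changing one feature in the world changes others, by amounts that vary between individuals.

Hwang, Pan and Bareinboim [1] made this difficulty precise. They call a model class *causally interpretable* if members with the same observational distribution give the same counterfactual answers. Black boxes fail this test, and a concept-based predictor passes only if it reads nothing but the intervened concepts and their non-descendants. Interpretability is therefore paid for with accuracy. Their counterexamples use unrestricted mechanisms, as does the causal hierarchy theorem [4]. This leaves open how little must be assumed about the generative process to avoid the cost.

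The main existing answer is invertibility. Counterfactuals are identified for mechanisms that are monotone in a scalar noise [5, 6], bijective with sufficiently varied covariates [6, 9], triangular under further conditions [8], or given by optimal transport [7]. In each case the observation determines the noise, so every counterfactual is deterministic. This fails when each of $k$ measurements has its own noise and there is even one further hidden factor. In general, multidimensional noise leads to non-identifiability [10], bounds [11] or local averages [12]. Point identification is available when the form of the mechanism is known, as in random-coefficient models [13], or when there is a factor structure with independent measurements [14].

We show that neither invertibility nor a known functional form is needed. It is generically enough that the mechanism be smooth, that the noise density be only finitely smooth, and that

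$$\dim(\text{noise})<\dim(\text{continuous concepts})+\dim(\text{observation}).$$

The concepts counted here are exactly those that [1] allows a predictor to use. Each of their values gives a different projection of one hidden population, and we recover both the projections and the population. To our knowledge, this is the first identification theorem for nondegenerate counterfactual distributions that assumes no functional form and no independent measurements, and that permits hidden confounding.

Several ingredients have precedents. Non-smooth densities have been used to identify latent factors under invertible mixing [15, 16]. The asymmetry of typical distributions has been used in unsupervised translation and alignment [17, 18]. Our back-projection argument comes from the microlocal theory of Radon transforms [19], and treating an unknown weight through a $2\times2$ system follows the spirit of [20]. Recovering unknown projections from the data is familiar in electron microscopy [21], where the projections are linear. Our contributions are as follows.

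- (Section 2) We define a class of smooth, non-invertible, confounded generative processes. We show that counterfactuals are not identified in it when the noise density is smooth (Proposition 1).
- (Section 3) We prove that the whole model is identified under explicit conditions (Theorem 1), and that these conditions are generic when $d<m+k$ (Theorem 2). We also treat scalar outcomes (Theorem 3). It follows that every predictor is causally interpretable (Corollary 1), and that counterfactuals can be estimated consistently (Corollary 2).

**Preliminary.** An augmented structural causal model (ASCM) [1, 2] generates concepts $\mathbf V$, an image $\mathbf X$ and a prediction $\widehat Y=f(\mathbf V,\mathbf X)$. For $\mathbf W\subseteq\mathbf V$, the query $Q(\mathbf W)$ is $P(\widehat Y_{\mathbf w'}\mid\mathbf X)$.

Put $C=\mathbf W\cup ND(\mathbf W)$, where $ND$ denotes non-descendants. We write its values as $c=(a,t)$, with $a$ in a finite set $\mathcal A$ and $t\in I=[0,1]^m$, $m\ge1$. The intervened concepts may be discrete or continuous. Let $Z=(\mathbf V\setminus C,\mathbf X)\in\mathbb R^k$, and let $U$ collect the exogenous variables in the equations of $Z$. Recursive substitution gives a function $g$ with

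$$Z=g(C,U),\qquad Z_{\mathbf w'}=g(C',U),\tag{1}$$

where $C'$ is $C$ with $\mathbf W$ replaced by $\mathbf w'$.

"Smooth" means $C^\infty$, and $h_\#\mu$ is the image of a measure $\mu$ under $h$. A quantity is $O(\lambda^{-\infty})$ if it is $O(\lambda^{-N})$ for every $N$ as $\lambda\to\infty$. A set is *residual* if it contains a countable intersection of dense open sets. All proofs are in Appendix A.

## 2 Non-invertible Generative Processes – Foundations

**Definition 1 (Causal interpretability [1]).** A class of ASCMs is causally interpretable with respect to $Q$ if any two members with the same $P(\mathbf V,\mathbf X,\widehat Y)$ give the same value of $Q$.

**Definition 2 (Smooth model).** A smooth model $\mathcal M=(\mathcal U,\mu,\rho,g)$ consists of:

1. a compact connected smooth manifold $\mathcal U$ without boundary, of dimension $d\ge1$, and any probability measure $\mu$ on it, the law of $U$;
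2. a smooth $\rho:\mathcal A\times I\times\mathcal U\to(0,\infty)$ with $\sum_a\int\rho(a,t,u)\,dt=1$, the density of $C$ given $U=u$;
3. a smooth $g:\mathcal A\times I\times\mathcal U\to\mathbb R^k$ that is *separating*: for some $r$, the map $u\mapsto(\partial_t^\nu g(a,t,u))_{|\nu|\le r}$ is an embedding for every $(a,t)$.

Separation says that different values of the noise respond differently to the concepts, so the latent space has no redundancy. Invertibility is the case $r=0$. The dependence of $\rho$ on $u$ is hidden confounding.

**Example 1 (Hidden responsiveness).** Let $m=k=2$ and $d=3$. In local coordinates, let

$$g(t,u)=(u_1+u_3t_1,\;u_2+u_3t_2).$$

Here $(u_1,u_2)$ is a person's baseline and $u_3$ measures how strongly the person responds. The counterfactual is $Z_{t'}=Z+U_3(t'-t)$. An observation only places $U$ on a line, so this counterfactual is random. If $g$ were known and there were no confounding, recovering $\mu$ would be X-ray tomography. In our problem $g$, $\rho$ and $\mu$ are all unknown. ∎

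Smoothness alone does not give identification. The next result adapts the measure-preserving construction of [10, 22].

**Proposition 1 (Non-identifiability under smooth noise).** Suppose that $\mu$ has a smooth positive density and that $\partial_ug$ has rank at least two somewhere. Let $\mathbf W$ be a continuous coordinate of $C$. Then another smooth model has the same $\mathcal U,\mu,\rho$ and the same law of $(C,Z)$, but a different law of $(C,Z,Z_{\mathbf w'})$ for some $\mathbf w'$.

## 3 A Tomographic Approach to Interpreting Black Boxes

### 3.1 Identification of Typical Models

The hypothesis of Proposition 1 is fragile. Arbitrarily small perturbations of a smooth density have the following two properties.

**Definition 3 (Rough and asymmetric noise).** Fix an atlas of $\mathcal U$. The law $\mu$ is *rough* if, for every nonempty open subset $O$ of a chart and every nonempty open $\Xi\subseteq\mathbb R^d$, there are $\chi\in C_c^\infty(O)$ and $\xi\in\Xi$ such that

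$$\int\chi(u)e^{-i\lambda\xi\cdot u}\,\mu(du)\quad\text{is not }O(\lambda^{-\infty}).$$

It is *asymmetric* if the identity is the only diffeomorphism $S$ of $\mathcal U$ for which $S_\#\mu$ is a smooth positive multiple of $\mu$.

In words, a rough law fails to be infinitely smooth at every point and in every direction. Its density may still have any finite number of derivatives. A rough law has full support.

We next impose nondegeneracy on the mechanism. Let $J=\partial_tg\in\mathbb R^{k\times m}$, and let $J_v$ be the derivative of $J$ along a tangent vector $v$ of $\mathcal U$. Let $\mathcal N=\ker\partial_ug$ be the noise directions that one observation cannot see. Put $\Theta=(0,1)^m\times(\mathbb R^k\setminus\{0\})$.

**Definition 4 (Regular and complete mechanisms).** The mechanism is *regular* if, for each $a$, the following hold on a dense open set of points $(t,\eta,u)\in\Theta\times\mathcal U$, called regular points.

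- **(R1)** The map $v\mapsto J_v^\top\eta$ is injective on $\mathcal N$.
- **(R2)** There is no smooth curve $u(s)$ with $u(0)=u$ and $\dot u(0)\ne0$, together with a vector $\eta_1$ independent of $\eta$, such that $g(a,t,u(s))$ is constant and $J(a,t,u(s))^\top(\eta+s\eta_1)$ is affine in $s$.
- **(R3)** If $L:\mathbb R^m\to\mathcal N$ is linear and $J_{L\delta}\delta'=J_{L\delta'}\delta$ for all $\delta,\delta'$, then $L=0$.
- **(R4)** No nonzero vector lies in $\{J_v^\top\eta':v\in\mathcal N\}$ for all $\eta'$ in a neighborhood of $\eta$.

The mechanism is *complete* if, for each $a$, the functions $u\mapsto\rho(a,t,u)\varphi(g(a,t,u))$, with $t\in I$ and $\varphi$ continuous, span a dense subspace of $C(\mathcal U)$.

Completeness is the usual injectivity condition of nonparametric identification [23]. It determines $\mu$ once $g$ and $\rho$ are known. Conditions (R1)–(R4) are local, and they hold automatically where $\mathcal N=0$.

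**Example 2 (Continued from Example 1).** Here $\mathcal N$ is spanned by $(-t_1,-t_2,1)$ and $J=u_3\,\mathrm{Id}$, so (R1), (R3) and (R4) are immediate. In (R2), both $u_3(s)$ and $s\,u_3(s)$ would be affine. Then $u_3(s)$ is constant, which forces $\dot u(0)=0$. ∎

**Theorem 1 (Identification).** Let $k\ge2$. Let $\mathcal M$ be a smooth model with rough, asymmetric noise and a regular, complete mechanism. Let $\mathcal M'$ be any smooth model with $\dim\mathcal U'\le d$ and the same law of $(C,Z)$. Then there is a diffeomorphism $\tau:\mathcal U\to\mathcal U'$ such that

$$\mu'=\tau_\#\mu,\qquad\rho'(c,\tau(u))=\rho(c,u),\qquad g'(c,\tau(u))=g(c,u).\tag{2}$$

In particular, the two models have the same joint law of $C$ and all potential outcomes $(g(c,U))_c$.

The competitor $\mathcal M'$ need not satisfy Definition 3 or 4, and its noise need not have a density. The theorem also identifies $d$ as the least latent dimension that fits the data. The next result shows that its hypotheses are generic.

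**Theorem 2 (Genericity).** Let $\mathcal U=\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

(i) Suppose that $k\ge2$ and $d<m+k$. For every $\rho$, the separating, regular and complete mechanisms form a residual subset of $C^\infty(\mathcal A\times I\times\mathbb T^d,\mathbb R^k)$.

(ii) Split $\mathbb T^d$ into one or more blocks $\mathbb T^{d_l}$. Fix $\alpha>1$, $\varepsilon>0$ and smooth positive functions $p_l^0$. Let $\psi_l\ge0$ be smooth, supported in the ball of radius $1/3$, with $\psi_l(0)=1$. Put

$$p_l=p_l^0+\varepsilon\sum_{j\ge1}\ \sum_{x\in2^{-j}\mathbb Z^{d_l}/\mathbb Z^{d_l}}2^{-j\alpha}\,\zeta_{l,j,x}\,\psi_l\big(2^j(\cdot-x)\big),$$

where the $\zeta_{l,j,x}$ are independent and uniform on $[0,1]$. Almost surely, the law with density proportional to $\prod_lp_l(u_l)$ is rough and asymmetric.

The perturbation in (ii) is $O(\varepsilon)$ in $C^n$ for every integer $n<\alpha$. Several blocks give independent exogenous variables, and a single block gives dependent ones.

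The dimension condition has a simple source. With $\theta=(t,\eta)$, the characteristic function of $Z$ given the concepts is a superposition of waves $e^{-i\lambda\eta\cdot g(t,u)}$, one for each individual $u$. For a smooth density, most of these waves cancel at high frequency. For a rough density, their local frequencies $\nabla_\theta(\eta\cdot g)$ remain visible. They fill a $d$-dimensional subset of $\mathbb R^{m+k}$. When $d<m+k$ this subset is thin, and its shape determines the individual responses.

### 3.2 Scalar Outcomes

One may replace $Z$ by a smooth summary, such as the score of a black box, and condition on that summary. For $k=1<d$, conditions (R3) and (R4) are no longer available. We use instead the individuals with the largest outcome.

Call a scalar mechanism *peaked* if, for each $a$ and a dense open set of $t$, the function $g(a,t,\cdot)$ has a unique maximizer at which $\partial_t\partial_ug$ has rank $\dim\mathcal U$. Call a smooth model *analytic* if $\mathcal U$, $\rho$ and $g$ are real-analytic.

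**Theorem 3 (Scalar identification).** Let $k=1$.

(i) Let $\mathcal M$ and $\mathcal M'$ be analytic and peaked, with the same law of $(C,Z)$. Suppose that $\mathcal M$ has rough, asymmetric noise and a complete mechanism, that $\mu'$ has full support, and that $\dim\mathcal U'\le d$. Then (2) holds.

(ii) Let $d\le m$. Let $\mathcal E$ be the Fréchet space of real functions on $\mathcal A\times I\times\mathbb T^d$ that extend to entire functions of $(t,u)$, with locally uniform convergence. Let $\rho(\cdot,u)\propto e^{\phi(\cdot,u)}$ for some $\phi\in\mathcal E$. Then the separating, peaked and complete mechanisms are residual in $\mathcal E$.

For a binary treatment and $m$ continuous covariates, this identifies the distribution of individual treatment effects with up to $m$ dimensions of unobserved heterogeneity. Neither rank invariance nor unconfoundedness is assumed.

### 3.3 Consequences for the Interpretability–Accuracy Trade-Off

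Let $\Omega^\star$ be the class of ASCMs whose form (1) satisfies the hypotheses on $\mathcal M$ in Theorem 1, or in Theorem 3(i) when $k=1$. The latent dimension may vary within the class. Let $\Omega^\star_f$ consist of the members with classifier $f$.

**Corollary 1 (Every predictor is causally interpretable).** For every measurable classifier $f$, the class $\Omega_f^\star$ is causally interpretable with respect to $Q(\mathbf W)$. Every member that fits the data gives the same value, for almost every $(c,z)$, of

$$P(\widehat Y_{\mathbf w'}=y\mid c,z)=\int\mathbf 1\big[f(c',g(c',u))=y\big]\,P(du\mid c,z).$$

Here $P(du\mid c,z)$ is the law proportional to $\rho(c,u)\mu(du)$, conditioned on $g(c,u)=z$.

In other words, the maximal admissible feature set of [1] grows from $\mathbf W\cup ND(\mathbf W)$ to all concepts together with the image. The Bayes-optimal classifier is then causally interpretable. This is consistent with [1], whose class also contains models outside $\Omega^\star$.

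**Corollary 2 (Consistent estimation).** Let $\mathcal M$ be as in Theorem 1. Let $\mathcal H$ be a $C^\infty$-compact family of pairs $(\rho,g)$ on $\mathcal U$ that satisfy Definition 2, containing the true pair. Given i.i.d. samples of $(C,Z)$, minimize the bounded-Lipschitz distance to the empirical law over $\mathcal H$ and over all noise laws. Almost surely, the fitted law of $(C,Z,Z_{\mathbf w'})$ converges weakly to the true one for every $\mathbf w'$.

## 4 Conclusion

Counterfactual predictions can be identified without recovering anyone's noise. When $d<m+k$, observational data from a typical model determine the responses that individuals can have, the confounding, and the frequency of each response. A predictor can then use all available features and remain causally interpretable. Appendix B discusses the limits of these results.

## Appendix A: Proofs

### A.1 What the Data Reveal

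Fix $a\in\mathcal A$ and drop it from the notation. Primes refer to $\mathcal M'$. For $\theta=(t,\eta)\in\Theta$, put

$$\Phi(\theta,u)=\eta\cdot g(t,u),\qquad G(\theta,u)=\nabla_\theta\Phi=(J^\top\eta,\;g).$$

Then $\partial_uG\,v=(J_v^\top\eta,\partial_ug\,v)$, so (R1) says that $\partial_uG$ is injective.

The law of $(C,Z)$ determines the measure $g(t,\cdot)_\#(\rho(t,\cdot)\mu)$ for almost every $t$, hence for every $t$ by continuity. Two observationally equivalent models therefore satisfy

$$\int e^{-i\lambda\Phi(\theta,u)}\rho(t,u)\,\mu(du)=\int e^{-i\lambda\Phi'(\theta,u')}\rho'(t,u')\,\mu'(du').\tag{3}$$

We use two standard facts [24, §7.7]. Both hold uniformly over $C^\infty$-bounded families with a common compact support.

- *Non-stationary phase.* If $\varphi$ is real and $|\nabla\varphi|\ge c_0>0$ on the support of $b\in C_c^\infty$, then $\int be^{i\lambda\varphi}=O(\lambda^{-\infty})$.
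- *Stationary phase.* For $h\in C_c^\infty(\mathbb R^{2d})$,

$$\lambda^d\iint e^{i\lambda x\cdot y}h\,dx\,dy=(2\pi)^d\sum_{j<N}\frac{(i/\lambda)^j}{j!}(\partial_x\cdot\partial_y)^jh(0,0)+O(\lambda^{-N}).$$

The first lemma is microlocal elliptic regularity. We include the short proof.

**Lemma 1.** Let $\nu=(\nu_1,\dots,\nu_q)^\top$ be finite signed measures on $\mathbb R^d$. Let $K(x,u,\xi)$ be a smooth $q\times q$ matrix that vanishes for $(u,\xi)$ outside a compact set, with $K(u_0,u_0,\xi_0)$ invertible. Suppose that

$$E_\lambda(x):=\lambda^d\iint e^{i\lambda(x-u)\cdot\xi}K(x,u,\xi)\,d\xi\,\nu(du)=O(\lambda^{-\infty})$$

uniformly for $x$ near $u_0$. Then there are neighborhoods $O$ of $u_0$ and $\Xi$ of $\xi_0$ such that $\int\chi e^{-i\lambda\omega\cdot u}d\nu_1=O(\lambda^{-\infty})$ for all $\chi\in C_c^\infty(O)$ and $\omega\in\Xi$.

*Proof.* Choose $O$ and $\Xi$ so that the hypothesis holds on $O$ and $K(u,u,\omega)$ is invertible on $O\times\Xi$. For a row vector $\beta\in C_c^\infty(O)$, stationary phase in the variables $(x-u,\xi-\omega)$ gives

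$$\int\beta(x)e^{-i\lambda\omega\cdot x}E_\lambda(x)\,dx=(2\pi)^d\sum_{j<N}\lambda^{-j}\int e^{-i\lambda\omega\cdot u}(L_j\beta)(u)\,\nu(du)+O(\lambda^{-N}).$$

The $L_j$ are differential operators, and $L_0\beta=\beta K(u,u,\omega)$. Solve $L_0\beta_0=(\chi,0,\dots,0)$ and $L_0\beta_j=-\sum_{i=1}^jL_i\beta_{j-i}$. Every $\beta_j$ is supported in $\operatorname{supp}\chi$.

Take $\beta=\sum_{j<N}\lambda^{-j}\beta_j$. The right side becomes $(2\pi)^d\int\chi e^{-i\lambda\omega\cdot u}d\nu_1+O(\lambda^{-N})$, while the left side is $O(\lambda^{-\infty})$. Since $N$ is arbitrary, the lemma follows. ∎

Call $(\theta_0,u_0)$ *exposed* if

- $\partial_uG(\theta_0,u_0)$ is injective;
- $G(\theta_0,u)\ne G(\theta_0,u_0)$ for every $u\ne u_0$;
- $\xi_0:=\nabla_u\Phi(\theta_0,u_0)\neq0$.

**Lemma 2.** Suppose that $\mu$ is rough, that (3) holds, and that $(\theta_0,u_0)$ is exposed.

(i) There is $u'\in\mathcal U'$ with $G(\theta_0,u_0)=G'(\theta_0,u')$.

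(ii) If $\mathcal U'=\mathcal U$ and $g'=g$, then $\kappa=\rho'/\rho$ satisfies $(\nabla_t\kappa,0)\in\operatorname{im}\partial_uG$ at $(\theta_0,u_0)$.

*Proof.* For a cutoff $b(\theta)$, a smooth weight $\sigma(t,u)$ and a finite measure $\nu$ on $\mathcal U$, define the back-projection

$$B[b,\sigma,\nu](x)=\lambda^d\iint b(\theta)e^{i\lambda(\Phi(\theta,x)-\Phi(\theta,u))}\sigma(t,u)\,d\theta\,\nu(du).$$

For $x,u$ in a coordinate ball around $u_0$, write

$$\Phi(\theta,x)-\Phi(\theta,u)=(x-u)\cdot\Psi(\theta,x,u),\qquad\Psi=\int_0^1\nabla_u\Phi(\theta,u+s(x-u))\,ds.$$

At $(\theta_0,u_0,u_0)$ we have $\partial_\theta\Psi=(\partial_uG)^\top$, which is surjective. After shrinking the ball, $\Psi(\cdot,x,u)$ is thus a submersion on a fixed neighborhood $\Theta_0$ of $\theta_0$.

Let $\chi_0$ be a cutoff in the ball that equals $1$ near $u_0$. By exposure and compactness, we may shrink $\Theta_0$ so that $|G(\theta,x)-G(\theta,u)|$ is bounded below for $\theta\in\Theta_0$, $x$ near $u_0$ and $u\in\operatorname{supp}(1-\chi_0)$. For $b\in C_c^\infty(\Theta_0)$, non-stationary phase then shows that $(1-\chi_0)\nu$ contributes $O(\lambda^{-\infty})$ to $B$.

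In the remaining part, integrate first over the level sets of $\Psi$. Up to $O(\lambda^{-\infty})$, this puts $B[b,\sigma,\nu]$ in the form $E_\lambda$ of Lemma 1. The amplitude $K(x,u,\cdot)$ is $\chi_0(u)$ times the density of $\Psi(\cdot,x,u)_\#(b\sigma\,d\theta)$. It is smooth, and by the coarea formula

$$K(u_0,u_0,\xi_0)=\int_\Lambda b(\theta)\sigma(t,u_0)\,\ell(d\theta),\qquad\Lambda=\{\theta\in\Theta_0:\nabla_u\Phi(\theta,u_0)=\xi_0\}.\tag{4}$$

Here $\ell$ is a smooth positive measure on $\Lambda$ that does not depend on $b$ or $\sigma$.

(i) Suppose that no such $u'$ exists. By compactness, $|G(\theta,x)-G'(\theta,u')|$ is bounded below for $(\theta,x)$ near $(\theta_0,u_0)$ and all $u'$. Take $b\ge0$ with small support and $b(\theta_0)>0$. Substituting (3) and applying non-stationary phase gives $B[b,\rho,\mu]=O(\lambda^{-\infty})$ near $u_0$. Since (4) is positive, Lemma 1 contradicts roughness.

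(ii) Suppose that $\kappa(\cdot,u_0)$ takes different values at two points of $\Lambda$. Let $b_1,b_2\ge0$ be narrow bumps at these points. By (3),

$$B[b_i,\rho,\mu]-B[b_i,\rho',\mu']=0,\qquad i=1,2.$$

This is a system as in Lemma 1, with $\nu=(\mu,-\mu')^\top$. By (4), the ratio of the two entries in row $i$ of its matrix is an average of $\kappa(\cdot,u_0)$ over the support of $b_i$. The two ratios differ, so the matrix is invertible. Lemma 1 again contradicts roughness.

Hence $\kappa(\cdot,u_0)$ is constant on $\Lambda$. Its $\theta$-gradient $(\nabla_t\kappa,0)$ is therefore orthogonal to the tangent space $\ker(\partial_uG)^\top$, which is the claim. ∎

### A.2 Proof of Theorem 1

Lemma 2(i) matches each individual with one of the competitor's, but the match may depend on $\theta$. The next lemma removes this dependence.

**Lemma 3.** Let $k\ge2$ and let $O\subseteq\Theta\times\mathcal U$ be a nonempty open set of regular points. Let $\dim\mathcal U'\le d$ and let $D\subseteq\mathcal U'$ be compact. Suppose that $G(\theta,u)\in G'(\theta,D)$ for every $(\theta,u)\in O$. Then there are $(t,\eta,u)\in O$ and $u'\in D$ such that $g(\cdot,u)=g'(\cdot,u')$ near $t$.

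*Proof.* We first find a smooth match. Put $\Gamma(\theta,u)=(\theta,G(\theta,u))$, and define $\Gamma'$ in the same way. By (R1), $\Gamma$ is an immersion. After shrinking $O$, there is a smooth map $P$, defined near $\Gamma(O)$, with $P\circ\Gamma=\mathrm{id}$ on $O$.

Take a closed ball $O_0\subset O$, and put

$$Y=\{y\in\Theta\times D:\Gamma'(y)\in\Gamma(O_0)\},\qquad h=P\circ\Gamma'.$$

The set $Y$ is compact and $h$ is smooth near it. Moreover $h(Y)=O_0$, and $\Gamma'=\Gamma\circ h$ on $Y$. By Sard's theorem, $\dim\mathcal U'=d$, and some interior point of $O_0$ is a regular value of $h$.

This value has finitely many preimages in $Y$. Let $s_1,\dots,s_q$ be the corresponding local inverses of $h$. By compactness of $Y$, there is a neighborhood $O_1\subset O_0$ of the value such that every point of $Y\cap h^{-1}(O_1)$ lies on one of these branches. The relatively closed sets $\{x\in O_1:s_i(x)\in Y\}$ then cover $O_1$, so one of them has nonempty interior. Hence $Y$ has nonempty interior in $\Theta\times\mathcal U'$.

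Fix $u'$ and an open box of values $\theta$ with $(\theta,u')\in Y$. Write $h(\theta,u')=(\theta,u(\theta))$ and $z(t)=g'(t,u')$. On this box,

$$z(t)=g(t,u(t,\eta)),\qquad\partial_tz(t)^\top\eta=J(t,u(t,\eta))^\top\eta.\tag{5}$$

We now show that $u(\theta)$ is constant. If $\partial_\eta u\ne0$ somewhere, then, since $k\ge2$, some $\eta_1$ independent of $\eta$ has $\partial_\eta u\,\eta_1\ne0$. By (5), the curve $s\mapsto u(t,\eta+s\eta_1)$ violates (R2). Thus $u=u(t)$.

The second equation in (5) holds for an open set of $\eta$, so $\partial_tz=J(t,u(t))$. Comparing this with the derivative of the first equation shows that $L=\partial_tu$ maps into $\mathcal N$. Differentiating once more gives

$$\partial_t^2z(\delta,\delta')=\partial_t^2g(\delta,\delta')+J_{L\delta}\delta'.$$

Both Hessians are symmetric, so (R3) gives $L=0$. ∎

**Step 1: exposed points are dense.** The regular points with $\nabla_u\Phi\ne0$ form a dense open set. Indeed, if $\nabla_u\Phi$ vanished on an open set, so would $\partial_uG$.

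Suppose that some nonempty open set of such points contains no exposed point. It is covered by the closed sets

$$\{(\theta,u):G(\theta,u)=G(\theta,\tilde u)\text{ for some }\tilde u\text{ with }\operatorname{dist}(u,\tilde u)\ge1/j\},\qquad j\ge1.$$

By Baire's theorem, one of them contains a nonempty open set $O$ of regular points. Shrink $O$ so that its $u$-coordinates lie within $1/(4j)$ of some $u_0$. Apply Lemma 3 with $g'=g$ and $D=\{\tilde u:\operatorname{dist}(\tilde u,u_0)\ge1/(2j)\}$. We obtain two distinct individuals whose responses agree on an open set of $t$. This contradicts separation.

**Step 2: the mechanism.** By Lemma 2(i), Step 1 and compactness of $\mathcal U'$, we have $G(\theta,u)\in G'(\theta,\mathcal U')$ everywhere. So Lemma 3 applies to every nonempty open set of regular points.

Let $r$ be the separation order of $g'$. Consider the pairs $(t,u)$ for which some $g'(\cdot,u')$ has the same derivatives as $g(\cdot,u)$ at $t$ up to order $r+1$. These pairs are dense by Lemma 3 and form a closed set by compactness. Hence every pair has this property.

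Let $j$ and $j'$ be the vectors of $t$-derivatives of $g$ and $g'$ of order at most $r$. The map $(t,u')\mapsto(t,j'(t,u'))$ is an embedding. The matching point $u'=\tau(t,u)$ is therefore unique and smooth for $t\in(0,1)^m$.

Differentiate $j(t,u)=j'(t,\tau(t,u))$ in $t$. The derivatives up to order $r+1$ agree, so $\partial_{u'}j'\,\partial_t\tau=0$, and hence $\partial_t\tau=0$. Thus $g(t,u)=g'(t,\tau(u))$ for all $t$.

Since $g$ is separating, $\tau$ is an injective immersion. The dimensions are therefore equal, and the image of $\tau$ is open and compact. As $\mathcal U'$ is connected, $\tau$ is a diffeomorphism.

**Step 3: the confounding.** Relabel $\mathcal U'$ by $\tau$, so that $g'=g$. Lemma 2(ii) gives $(\nabla_t\kappa,0)\in\operatorname{im}\partial_uG$ at exposed points. Since $\partial_uG$ has constant rank on the regular set, this extends by continuity to every regular point.

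It says that $\nabla_t\kappa(t,u)\in\{J_v^\top\eta:v\in\mathcal N\}$. The left side does not depend on $\eta$, so (R4) gives $\nabla_t\kappa=0$ on a dense set. Hence $\kappa$ depends only on $u$.

**Step 4: the noise and the discrete concepts.** Restore the index $a$. For each $a$ we have a diffeomorphism $\tau_a$ and a smooth $\kappa_a>0$ with

$$g'(a,t,\tau_au)=g(a,t,u),\qquad\rho'(a,t,\tau_au)=\kappa_a(u)\rho(a,t,u).$$

The signed measure $\mu-\kappa_a\cdot(\tau_a^{-1})_\#\mu'$ annihilates every function $\rho(a,t,\cdot)\varphi(g(a,t,\cdot))$. It vanishes by completeness, so $\mu'=(\tau_a)_\#(\mu/\kappa_a)$.

For any $a,b\in\mathcal A$, the diffeomorphism $\tau_b^{-1}\tau_a$ therefore sends $\mu$ to a smooth positive multiple of $\mu$. By asymmetry, all $\tau_a$ coincide. Since $\mu$ has full support, all $\kappa_a$ coincide too. Both $\rho$ and $\rho'$ integrate to one over $c$, so $\kappa_a\equiv1$. This proves (2). ∎

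### A.3 Proof of Theorem 2

For part (i) it suffices to fix $a$.

**Separation.** Take $r=m+2d$. Separation of order $r$ is an open condition, by compactness. For density, let $\iota(u)=(\cos2\pi u_i,\sin2\pi u_i)_{i\le d}$, and add $\sum_{j=0}^rt_1^j\,\gamma_j\cdot\iota(u)$ to the first coordinate $g_1$. The vector $(\partial_{t_1}^jg_1)_{j\le r}$ changes by an invertible triangular matrix applied to $(\gamma_j\cdot\iota(u))_{j\le r}$.

A failure of injectivity at a given $(t,u,\tilde u)$ with $u\ne\tilde u$ thus imposes $r+1$ independent affine conditions on $\gamma$. So does a failure of immersion at a given $t$ and unit tangent vector. These data range over manifolds of dimension at most $m+2d<r+1$. By Sard's theorem, almost every $\gamma$ avoids all failures.

**Completeness.** Fix a trigonometric polynomial $\chi(u)$ and $\delta>0$. Consider the $g$ for which $\chi$ lies at distance less than $\delta$ from the span of $\{H(t,\cdot):t\in I\}$, where $H=\rho g_1$. They form an open set.

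This set is also dense. Multiplication by $\rho$ is a homeomorphism of $C^\infty$, so we may perturb $H$ freely. Approximate $H$ by a polynomial in $t$ with smooth coefficients, and add a small multiple of $t_1^n\chi(u)$, where $n$ exceeds its degree. The span then contains every coefficient, and hence $\chi$. Intersecting over countably many $\chi$ and $\delta$ shows that completeness is residual.

**Regularity.** Put $N=m+k+1$, and call the Taylor polynomial of $g$ of degree $N+1$ at a point its *jet*. We give semialgebraic conditions on the pair (jet, $\eta$) that imply (R1)–(R4) and hold almost everywhere.

For almost every jet, $\partial_ug$ has full rank. If $d\le k$, then $\mathcal N=0$ and nothing more is needed. Otherwise let $e=d-k$, so that $1\le e<m$. Fix the pure $u$-derivatives of $g$. The $u$-derivatives of $J$ remain free, and in particular $v\mapsto J_v$ is an arbitrary linear map on $\mathcal N\cong\mathbb R^e$.

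Conditions (R1) and (R3) assert that certain linear maps are injective. Condition (R4) follows if, for some $\eta^0,\dots,\eta^e$, the map

$$\mathcal N^{e+1}\ni(v^0,\dots,v^e)\longmapsto\big(J_{v^i}^\top\eta^i-J_{v^0}^\top\eta^0\big)_{i=1}^e\tag{6}$$

is injective. To see this, suppose that $x\in\{J_v^\top\eta':v\in\mathcal N\}$ for an open set of $\eta'$. Append $x$ to the matrix of $v\mapsto J_v^\top\eta'$. Its minors of size $e+1$ vanish on an open set of $\eta'$, hence for all $\eta'$. Injectivity of (6) gives (R1) for each $\eta^i$, so $x=J_{v^i}^\top\eta^i$ for suitable $v^i$. Then (6) forces $x=0$.

Each of these injectivity conditions holds almost everywhere once it holds in one example. Let $J_v$ have first row $(v_1,\dots,v_e,0,\dots,0)$, second row $(0,v_1,\dots,v_e,0,\dots,0)$, and all other rows zero. This is possible because $e<m$.

- The vector $J_v^\top\eta$ lists the coefficients of the polynomial $(\eta_1+\eta_2x)\sum_iv_ix^{i-1}$. So (R1) holds whenever $(\eta_1,\eta_2)\ne0$.
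- For $\eta^i=(-i,1,0,\dots,0)$, the map (6) is injective, because a polynomial of degree at most $e$ with $e+1$ roots is zero.
- In (R3), put $L_{ij}=0$ for $i\notin\{1,\dots,e\}$. The symmetry condition reads $L_{ij}=L_{ji}$ and $L_{i-1,j}=L_{j-1,i}$ for $1\le i,j\le m$. Taking $j=1$ shows that the first column vanishes. For $j>1$ we have $L_{i-1,j}=L_{i,j-1}$, so all columns vanish by induction.

For (R2), we exclude even formal solutions modulo $s^{N+1}$. The curves through $u$ along which $g$ is constant to this order, with $\dot u(0)\ne0$, form a semialgebraic set of dimension $eN$. The vector $\eta_1$ adds $k$ parameters.

Fix such a curve and $\eta_1$. The coefficients of $s^2,\dots,s^N$ in $J(t,u(s))^\top(\eta+s\eta_1)$ must vanish. These are $m(N-1)$ linear conditions on the derivatives of $J$. They are independent, because $\eta\ne0$ and because $\dot u(0)\ne0$ allows $J(t,u(s))$ to have any Taylor polynomial of degree $N$. The jets that admit a solution therefore have codimension at least

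$$m(N-1)-eN-k=(m-e)N-m-k\ge1.$$

By Fubini's theorem, the pairs (jet, $\eta$) that fail one of our conditions form a semialgebraic null set. This set lies in the zero set of a nonzero polynomial $\mathfrak p$.

For a fixed $(t,u)$, the $g$ with $\mathfrak p(\text{jet of }g\text{ at }(t,u),\cdot)\not\equiv0$ form a dense open set. Intersect these sets over a countable dense family of points $(t,u)$. For $g$ in the intersection, $\{\mathfrak p\ne0\}$ is dense and open in $\Theta\times\mathbb T^d$, so $g$ is regular. This proves (i).

**Roughness.** Normalization does not affect either property in (ii), so let $p=\prod_lp_l$. It suffices to treat rational $\xi$ and a countable family of product cutoffs $\chi=\prod_l\chi_l$, where each $\chi_l$ equals $1$ on some ball.

Choose $\delta>0$ so small that the Fourier transforms $\widehat\psi_l(\delta\xi_l)$ are all nonzero, and put $\lambda_j=\delta2^j$. For large $j$, some bump of level $j$ lies in $\{\chi_l=1\}$. The number $\widehat{\chi_lp_l}(\lambda_j\xi_l)$ is affine in the coefficient of this bump, with slope of modulus $\varepsilon|\widehat\psi_l(\delta\xi_l)|\,2^{-j(\alpha+d_l)}$. Hence

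$$\Pr\Big(|\widehat{\chi_lp_l}(\lambda_j\xi_l)|\le2^{-j(\alpha+d_l+1)}\Big)=O(2^{-j}).$$

By the Borel–Cantelli lemma, almost surely $|\widehat{\chi p}(\lambda_j\xi)|=\prod_l|\widehat{\chi_lp_l}(\lambda_j\xi_l)|$ eventually exceeds a fixed negative power of $\lambda_j$.

**Asymmetry.** If asymmetry fails, then $p=\kappa\cdot p\circ S$ for a smooth $\kappa$ and a diffeomorphism $S\ne\mathrm{id}$. At some point, $S$ moves some block $l$. Freeze the other blocks there. On a small closed cube $B\subset\mathbb T^{d_l}$ with rational vertices, we obtain

$$p_l=\tilde\kappa\cdot p\circ s,\qquad s_l(B)\cap B=\emptyset,\tag{7}$$

with smooth $\tilde\kappa:B\to\mathbb R$ and $s:B\to\mathbb T^d$. Fix $l$, $B$, an integer $n>\alpha$, and an integer bound on the $C^n$ norms of $\tilde\kappa$ and $s$. There are countably many such choices, so it suffices to exclude (7) for each.

Condition on all coefficients except those of the $n_j\asymp2^{jd_l}$ bumps of level $j$ in block $l$ that lie inside $B$. Every admissible right side of (7) is then fixed. Since $\alpha>1$, the function $p$ is bounded and Lipschitz with deterministic constants.

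A $C^n$ ball on $B$ is covered by $\exp(O(\delta^{-d_l/n}))$ uniform balls of radius $\delta$ [25]. The right sides of (7) are therefore covered by $\exp(O(2^{j\alpha d_l/n}))$ uniform balls of radius $\varepsilon2^{-j\alpha}/4$.

The values of $p_l$ at the $n_j$ bump centers are conditionally independent and uniform on intervals of length $\varepsilon2^{-j\alpha}$. Each ball thus contains $p_l|_B$ with probability at most $2^{-n_j}$. Since $\alpha<n$, the union bound tends to zero as $j\to\infty$. ∎

### A.4 Proof of Theorem 3

(i) Fix $a$, and choose an interior point $t_0$ at which the peak condition holds for both models. Let $u_0$ and $u_0'$ be the maximizers. Both noise laws have full support, so both maxima equal the upper endpoint of the support of $Z$ at $t_0$.

By the rank condition, $\gamma(t,u)=(t,g,\nabla_tg)$ is an embedding near $(t_0,u_0)$. Likewise $\gamma'$ is an embedding near $(t_0,u_0')$. Put $\xi=\nabla_ug$. The rank condition also gives local coordinates $(u,\xi,s)$ on $(t,u)$-space, with $s\in\mathbb R^{m-d}$. We take their range to be a product of balls, with the $\xi$-ball centered at $0$.

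For $(t,u)$ near $(t_0,u_0)$, any individual of either model with outcome $g(t,u)$ at $t$ is near that model's maximizer. This follows from uniqueness and compactness. Hence $(t,\eta=1,u)$ is exposed whenever $\xi\ne0$.

Lemma 2(i) and continuity now give $\gamma(t,u)=\gamma'(t,u')$ for a unique $u'=u'(t,u)$ near $u'_0$. The map $(t,u)\mapsto(t,u')$ is a smooth immersion. So $\dim\mathcal U'=d$, and the map is a local diffeomorphism.

Put $\xi'=\nabla_{u'}g'$. Differentiating $g(t,u)=g'(t,u')$ and using $\nabla_tg=\nabla_tg'$ gives

$$\xi\cdot du=\xi'\cdot du',\qquad\text{and hence}\qquad\sum_id\xi_i\wedge du_i=\sum_id\xi_i'\wedge du_i'.$$

The $2d$ forms $du_i',d\xi_i'$ are independent, by the rank condition for $g'$. Contracting the second identity with $\partial_{s_j}$ therefore gives $\partial_{s_j}u'=0$. Contracting it with $R=\xi\cdot\partial_\xi$ and using the first identity gives

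$$\xi'\cdot du'=(R\xi')\cdot du'-(Ru')\cdot d\xi',$$

so $Ru'=0$. Thus $u'$ is independent of $s$ and constant along rays in $\xi$. By continuity at $\xi=0$, we have $u'=\tau(u)$.

Take $r$ at least as large as both separation orders. The $t$-derivatives at $t_0$ of order at most $r$ embed $\mathcal U$ and $\mathcal U'$ as compact connected analytic $d$-dimensional submanifolds of one Euclidean space. These share an open piece, so they coincide by analytic continuation. Hence $\tau$ extends to an analytic diffeomorphism, and $g(t,u)=g'(t,\tau(u))$ everywhere.

Relabel so that $g'=g$. At the exposed points above, Lemma 2(ii) gives $d_t\kappa=v\cdot d_t\xi$ for some $v$ with $v\cdot\xi=0$. Hence $\partial_{s_j}\kappa=0$ and $R\kappa=0$. As before, $\kappa$ is independent of $t$ near $(t_0,u_0)$, and by analyticity it is independent of $t$ everywhere. Step 4 of Section A.2 completes the proof.

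(ii) The space $\mathcal E$ embeds continuously in $C^\infty$, and the perturbations used for separation belong to $\mathcal E$. The completeness argument applies with $H=e^\phi g$. Indeed, multiplication by $e^\phi$ is a homeomorphism of $\mathcal E$, Taylor polynomials in $t$ converge in $\mathcal E$, and a positive factor depending only on $u$ does not affect density of the span.

It remains to treat the peak condition. Fix $a$ and an interior point $t_0$. Having a unique nondegenerate maximizer at which $\partial_t\partial_ug$ has rank $d$ is an open condition in $(g,t_0)$. It is also dense in $g$. Given any maximizer $u_0$, add

$$-\delta\sum_{i\le d}\sin^2\pi(u_i-u_{0,i})+\delta\sum_{i\le d}(t_i-t_{0,i})\sin2\pi(u_i-u_{0,i}).$$

The first term makes $u_0$ the unique nondegenerate maximizer at $t_0$. The second adds $2\pi\delta\,\mathrm{Id}$ to a $d\times d$ block of $\partial_t\partial_ug$, which is then invertible for all small $\delta>0$. Intersecting over rational $t_0$ and all $a$ finishes the proof. ∎

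### A.5 Remaining Proofs

**Proposition 1.** Choose $c_1$ with interior continuous part, and two coordinates $g_1,g_2$ whose $u$-differentials at $c_1$ are independent at some point. Choose $c_0\ne c_1$ nearby, differing only in $\mathbf W$. Put

$$h_1=g_1(c_0,\cdot)\,\rho(c_0,\cdot)/\rho(c_1,\cdot),\qquad h_2=g_2(c_1,\cdot).$$

In a suitable chart, $\partial_1h_1\partial_2h_2-\partial_2h_1\partial_1h_2$ is nonzero on a ball. Let $\beta\ge0$ be a bump in that ball, let $Y=(\partial_2\beta,-\partial_1\beta,0,\dots,0)$, and let $p$ be the density of $\mu$ in the chart.

Let $\chi(c)$ be smooth, equal to $1$ near $c_1$ and to $0$ near $c_0$. Let $S_c$ be the flow of $Y/(\rho(c,\cdot)p)$ at time $\epsilon\chi(c)$. Since $Y$ is divergence-free, $S_c$ preserves $\rho(c,\cdot)\mu$. Thus $g'(c,u)=g(c,S_cu)$ has the same observational law, and it is separating for small $\epsilon$.

Let $\mathbf w'$ be the value of $\mathbf W$ in $c_1$. At $\epsilon=0$, the derivative of $\mathbb E[Z_1(Z_{\mathbf w'})_2\mid C=c_0]$ is a positive multiple of

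$$\int h_1\,Y\cdot\nabla h_2=\int\beta\,(\partial_1h_1\partial_2h_2-\partial_2h_1\partial_1h_2)\ne0.$$

For small $\epsilon\ne0$, the two models therefore disagree at $c_0$, and by continuity on a neighborhood of it. ∎

**Corollary 1.** Label two observationally equivalent members so that $\dim\mathcal U'\le\dim\mathcal U$. Theorem 1 or Theorem 3(i) gives (2). By (1), the two members have the same law of $(C,Z,\widehat Y_{\mathbf w'})$, and hence the same conditional laws. The formula follows by conditioning on $U$. ∎

**Corollary 2.** The product of $\mathcal H$ with the set of probability measures on $\mathcal U$ is compact. The observational and counterfactual laws depend continuously on its points. Almost surely, the empirical law converges weakly to the true law. The true model is a candidate, so the fitted observational laws have the same limit. Every limit point of the fitted models is therefore a smooth model with the true law of $(C,Z)$. By Theorem 1, it has the true counterfactual laws. ∎

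## Appendix B: Additional Discussions, Limitations, and Future Work

**Assumptions.** Identification rests on the mechanisms, including the confounding, being smoother than the noise density. This is a substantive assumption about nature, and Proposition 1 shows that it cannot simply be dropped. We also require at least one continuous concept, a continuous $Z$, and a compact connected latent space without boundary. Discrete annotations computed from $Z$ are allowed as inputs to the classifier.

**Genericity.** The statement about noise holds with probability one. The statement about mechanisms is in the sense of Baire category. For a particular structured family of mechanisms, the hypotheses must be checked separately.

**The dimension bound.** When $d\ge m+k$, the local frequencies can fill an open set, and our argument stops. We do not prove that identification fails generically in that range.

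**Finite samples.** Corollary 2 gives consistency, but no rate and no efficient algorithm. The proof uses high frequencies of the data, so we expect the sample size to grow as the noise density becomes smoother. Quantifying this dependence is open.
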